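# Minimal Rationality in Congestion Games

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Logit-response needs a rationality parameter β of order n to bring the n players of a symmetric potential game near the maximum of the potential. Shah and Shin showed that a constant β suffices once the players' clocks are retuned. We determine how much further retuning can go.

Fix the number s of strategies and a population of n players. Let the clock rates depend on the exact strategy counts, but not on the payoffs. For 1-Lipschitz potentials, small ε and $n\ge C\varepsilon^{-2}$, the least β at which some clocks guarantee long-run potential loss at most ε is
$$\Theta\left(\frac{\log(1/\varepsilon)}{\varepsilon\,(\varepsilon n)^{s-2}}\right).$$
For the congestion games in this class, the answer is the same without the logarithm. Thus the bound of Shah and Shin is optimal for two strategies, while for three or more the required rationality tends to zero as n grows. For fixed ε and large n, the same decay is attained up to a factor $O(\log^{s-2}n)$ by clocks that stay within any fixed percentage of theirs.

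**Categories and Subject Descriptors:** G.3 [Probability and Statistics]: Markov processes

**General Terms:** Algorithms, Performance, Theory

**Keywords:** Logit-response, Congestion game, Irreversible Markov process

## 1. INTRODUCTION

A learning mechanism specifies when an agent reconsiders her strategy and how she then chooses. In logit-response, the choice is governed by a rationality parameter β. At β = 0 the agent ignores her payoffs, and for large β she nearly always plays a best response. A guarantee that holds for small β asks little of the individual agent.

Shah and Shin [15] found that the timing of revisions determines how large β must be. In a symmetric potential game with bounded Lipschitz potential, clocks of equal rate require β = Ω(n). If each clock instead runs at a rate inversely proportional to the popularity of its owner's strategy, then $\beta=O(\varepsilon^{-1}\log(1/\varepsilon))$ brings the expected potential within ε of its maximum. Their clocks use no payoff information.

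In this paper, we find the smallest β that any such clocks can work with. A constant may look like the natural limit, since the Gibbs factor $e^{\beta P}$ of a potential P is nearly flat when β = o(1). This reasoning is correct for reversible clocks. Irreversible clocks can make the population accumulate the same Gibbs factor many times over.

### 1.1 Related Work

Congestion games admit a potential [14, 9], and logit-response is due to Blume [3]. The closest work to ours is [15]. Borowski and Marden [4] extended it to several populations, with a requirement on β of the same order. Maddux, Ouhamma and Kamgarpour [8] gave finite-time guarantees without the Lipschitz assumption, for a β that grows with n. We know of no earlier guarantee of this kind with β tending to zero, and of no lower bound covering all clocks.

Our methods have precedents in two other areas. In biochemistry, Hopfield's kinetic proofreading [6] uses an irreversible cycle to reuse a small energy difference, and such cycles can be placed in series [11]. Our constructions borrow this idea. Here the cycles must be produced by clocks alone, fit inside the simplex of strategy counts, and amplify every Lipschitz potential at once.

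In statistics, Hellman and Cover [5] showed that the number of states of an automaton limits its ability to separate two hypotheses; see [2] for a survey. Related bounds on the sensitivity of stationary distributions are due to O'Cinneide [12] and Owen and Horowitz [13]. That argument gives our lower bound for general potentials. For congestion games we need a new bound on how many hypotheses can be separated.

### 1.2 Our Contributions

First, we prove lower bounds on β for all clocks that depend only on the current strategy counts. The bound for congestion games holds already on parallel links. It rests on a general inequality: by changing its rates within a factor 1 + η, an irreducible N-state Markov process can be made to concentrate on only O(1 + ηN) disjoint sets.

Second, we match both lower bounds up to constants depending only on s, provided $n\ge C\varepsilon^{-2}$. The mechanism is that of [15] with some clocks switched off in some states. For fixed ε and β at the threshold, it converges in time polynomial in n.

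Third, we show that no clock needs to be switched off. For fixed ε and s ≥ 3, an arbitrarily small modulation of the rates of [15] reduces the required rationality from a constant to $O((\log n/n)^{s-2})$.

*Organization.* Section 2 gives the model and Section 3 the results. Section 4 collects tools. Sections 5, 6 and 7 contain the proofs.

## 2. SETUP

Throughout, s ≥ 2 is fixed and d = s − 1. Unless stated otherwise, c, C and the constants in O(·) are positive and depend only on s. No player joins or leaves.

### 2.1 Symmetric Potential Game

Let Δ be the probability simplex in $\mathbb R^s$. A *state* is a vector of strategy counts in
$$\Omega_n=\Big\{v\in\mathbb Z_+^s:\ \sum_i v_i=n\Big\}.$$
A symmetric potential game has a potential $P:\Delta\to\mathbb R$, and we write P(v) for P(v/n). When a player changes her strategy, her payoff changes by the same amount as P.

Let $\mathcal L$ be the class of potentials $P:\Delta\to[0,1]$ with $|P(x)-P(x')|\le\|x-x'\|_1$. This is the class of [15] with Lipschitz constant 1.

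**EXAMPLE 1 (CONGESTION GAME).** *Each strategy is a set of resources, and $x_e$ is the fraction of players using resource e. For non-negative, non-decreasing delays $f_e$, the potential is*
$$P(x)=\text{const}-\sum_e\int_0^{x_e}f_e(z)\,dz .$$
*It is concave. In a parallel-link game, each strategy consists of one resource of its own.*

### 2.2 Learning Mechanism: Logit-Response with General Clocks

**DEFINITION 1 (CLOCK RULE).** *A clock rule is a family of rates $r_i(v)\ge0$, for $i\in[s]$ and $v\in\Omega_n$, such that $\sum_i r_i(v)\le n$ and $r_i(v)=0$ when $v_i=0$. It does not depend on P.*

In state v, each player using strategy i has an exponential clock of rate $r_i(v)/v_i$. When it ticks, she makes a logit choice. With $w=e^{\beta P}$, the state therefore moves from v to $v-e_i+e_j$ at rate
$$r_i(v)\,\frac{w(v-e_i+e_j)}{\sum_{k\in[s]}w(v-e_i+e_k)}.\tag{1}$$
Standard logit-response has $r_i(v)=v_i$. The *modified* logit-response of [15], with their parameter α = 1/s, has $r_i(v)=n/s$ whenever $v_i>0$.

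**DEFINITION 2 (PREDICTABILITY).** *A clock rule is ε-predictable at β on a class of potentials if, for every P in the class and every initial state,*
$$\lim_{t\to\infty}\mathbb E[P(v(t))]\ge\max_{v\in\Omega_n}P(v)-\varepsilon .$$

Call a rule *reversible* if the process for P ≡ 0 is irreducible and reversible. Let $\pi_0$ be its stationary distribution.

**LEMMA 1.** *Under a reversible rule, the stationary distribution for potential P is proportional to $\pi_0e^{\beta P}$. Every rule of the form $r_i(v)=g_i(v_i)$, with $g_i(k)>0$ for k ≥ 1, is reversible.*

PROOF. Detailed balance for P ≡ 0 says that $\pi_0(y+e_i)\,r_i(y+e_i)$ is independent of i, for each $y\in\Omega_{n-1}$. By (1), $\pi_0w$ then satisfies detailed balance for P. For the second claim, take $\pi_0(v)\propto\prod_i\prod_{k=1}^{v_i}g_i(k)^{-1}$. □

## 3. MAIN RESULTS

### 3.1 Lower Bounds

**THEOREM 2.** *Let ε ≤ c and n ≥ 1/ε, and consider any clock rule.*

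*(a) If it is ε-predictable at β on $\mathcal L$, then*
$$\beta\ge\frac{c\log(1/\varepsilon)}{\varepsilon(\varepsilon n)^{s-2}}.$$

*(b) If it is ε-predictable at β on the parallel-link games in $\mathcal L$, then*
$$\beta\ge\frac{c}{\varepsilon(\varepsilon n)^{s-2}}.$$

*(c) If it is reversible, then (a) and (b) hold without the factor $(\varepsilon n)^{s-2}$.*

So on $\mathcal L$, the rationality required in [15] has optimal order when s = 2. For every s, it is optimal among positive clocks that see only the popularity of their own strategy.

### 3.2 Amplifying Mechanisms

**THEOREM 3.** *Let ε ≤ 1/2 and $n\ge C\varepsilon^{-2}$. There is a clock rule, depending only on n, s and ε, with all $r_i(v)\in\{0,n/s\}$ and the following property. Let $P\in\mathcal L$, and suppose that*
$$\beta\ge\frac{C\log(1/\varepsilon)}{\varepsilon(\varepsilon n)^{s-2}},\qquad\text{or that }P\text{ is concave and }\ \beta\ge\frac{C}{\varepsilon(\varepsilon n)^{s-2}}.\tag{2}$$
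*Then, from every initial state, $\mathbb E[P(v(t))]\ge\max_\Delta P-\varepsilon$ for all*
$$t\ge C\exp\!\big(C\beta(\varepsilon n)^{s-2}\big)\,n^{2s-3}\log n.\tag{3}$$

Theorems 2 and 3 give the two thresholds stated in the abstract. At either threshold, the exponential factor in (3) is independent of n, like the factor $e^{3\beta}$ in [15]. For s ≥ 3 the power of n is larger than theirs, so the improvement is in rationality and not in speed.

**THEOREM 4.** *Fix s ≥ 3 and $\varepsilon,\gamma\in(0,1)$. For all large n there is a clock rule with*
$$(1-\gamma)\,\frac ns\le r_i(v)\le\frac ns\qquad\text{whenever }v_i>0$$
*that is ε-predictable on $\mathcal L$ at some $\beta\le C(s,\gamma,\varepsilon)\,(\log n/n)^{s-2}$.*

Both constructions guide the population along a serpentine route that crosses the same region many times. The forward crossings are reversible, and each contributes one Gibbs factor. The backward crossings would normally cancel these factors. We turn each of them into a driven loop, whose two ends have nearly equal stationary probability whatever the payoffs. The forward factors then multiply.

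## 4. PRELIMINARIES

### 4.1 Markov Processes

Let Q be an irreducible rate matrix on N states, with stationary distribution π. The Markov chain tree theorem [1] says that
$$\pi(v)=\frac{W_v(Q)}{W(Q)},\qquad W_v(Q)=\sum_{T}\ \prod_{(z,z')\in T}Q(z,z'),\qquad W=\sum_vW_v,\tag{4}$$
where T ranges over the spanning trees directed towards v. Each such tree has one edge out of every state other than v. This gives the first of two known facts.

**(F1)** If the rates out of at most N′ states are multiplied by factors in $[e^{-\eta},e^{\eta}]$, every stationary probability changes by a factor of at most $e^{2\eta N'}$ [12, 13].

**(F2)** Suppose $\pi(v)Q(v,v')\ge q$ for every transition of positive rate. Then the process is within total variation distance ε of π after time $O\big((N/q)\log(1/(\varepsilon\pi_{\min}))\big)$. If it is reversible, its expected hitting times are at most N/q.

For (F2), Cauchy–Schwarz along a path from the minimum of a function to its maximum gives a Poincaré inequality with constant 2N/q. In continuous time, this implies the mixing bound without reversibility [10]. The hitting bound follows from the commute time identity [7].

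### 4.2 States and Sites

Call $y\in\Omega_{n-1}$ a *site*. It records the other players' counts during a revision, and is *incident* to the s states $y+e_j$. A revision has two steps. The clocks move the system from a state to an incident site. The logit choice then moves it to an incident state v, with probability proportional to w(v).

In Sections 4.3, 6 and 7 we identify states and sites with their first d coordinates, so that $e_s=0$. Distances in $\mathbb Z^d$ are $\ell_1$ distances unless stated otherwise. The value of P at a site is its value at the state with the same coordinates. One lattice step changes P by at most 2/n.

Two sites are *adjacent* if they are incident to a common state, that is, if they differ by $e_i-e_j$ for distinct $i,j\in[s]$. The common state is unique.

### 4.3 A Tree of Serpentines

Take an odd integer ℓ ≥ 3 and a positive integer σ. Put
$$K=\frac{\ell^{d-1}+1}{2},\qquad k=\Big\lfloor\frac{n}{2\sigma\ell}\Big\rfloor-d-1,\qquad\delta=\frac{\sigma\ell}{n}+\frac1\ell ,$$
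and assume k ≥ 1. We first draw a tree in $\mathbb Z^d$ at unit scale.

For each $a\in\mathbb Z_+^d$ with $\sum a_i\le k$, place a *hub* at $H_a=2\ell(a+\mathbf 1)$. The root is $H_0$. For a ≠ 0, let i be the largest index with $a_i>0$. Join $H'=H_{a-e_i}$ to $H_a$ by the following path, called a *link*.

List the box $\{z:z_i=0,\ -\ell<z_j\le0\text{ for }j\ne i\}$ as a lattice path $z^0=0,z^1,\dots,z^{2K-2}$. Starting from H′, the link traverses the *lanes*
$$H'+z^j+\{1,\dots,\ell\}e_i,\qquad j=0,1,\dots,2K-2,$$
and then the lanes
$$H'+z^j+\{\ell+1,\dots,2\ell\}e_i,\qquad j=2K-2,\dots,1,0.$$
Lanes with even j are *forward* and are traversed in direction $e_i$. Lanes with odd j are *backward* and are traversed in direction $-e_i$. Successive lanes are joined by a single edge.

Apart from H′, the link fills the cubes $H_a+(-\ell,0]^d$ and $H_a-\ell e_i+(-\ell,0]^d$. These cubes are disjoint for different links and avoid the root, so the links form a tree. A backward lane meets the rest of the tree only through one perpendicular edge at each end.

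Now dilate by σ, so that each edge becomes a straight lattice path of length σ. From here on, hubs, links and lanes are the dilated ones, and o is the root. Every lattice point within σℓ of the tree is both a site and a state. For every $x\in\Delta$, some link lies entirely within O(σℓ) of nx.

**LEMMA 5.** *For each backward lane, choose points p and q within 3σ of its lower and upper end respectively. For y on the tree, let A(y) be the sum of P(q) − P(p) over the backward lanes traversed on the way from o to y. Then for $P\in\mathcal L$,*
$$A(y)=(K-1)\big(P(y)-P(o)+O(\delta)\big).$$

PROOF. Consider a run of links in one direction, from a hub H′ to a hub H″. For each of the K − 1 odd values of j, the backward lanes with offset $z^j$ lie on one line, and there are at most 2k of them. The point q of each is within 7σ of the point p of the next. The first p and the last q are within O(σℓ) of H′ and H″ respectively. So their terms telescope to
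$$P(H'')-P(H')+O\big((k\sigma+\sigma\ell)/n\big)=P(H'')-P(H')+O(\delta).$$
The path to y consists of at most d runs and part of one more link. That link has diameter O(σℓ), and it has 2(K − 1) backward lanes, each contributing O(σℓ/n). □

## 5. PROOF OF THEOREM 2

The set of transitions with positive rate does not depend on P. Fix a closed communicating class, and take all stationary distributions on this class. Let $\pi_0$ be the one for P ≡ 0. For $P\in\mathcal L$, each rate in (1) is within a factor $e^{\pm2\beta/n}$ of its value for P ≡ 0.

Consider the states whose first d coordinates are multiples of ⌈8εn⌉. Dividing them by n gives $M\ge(9d\varepsilon)^{-d}$ points $a\in\Delta$. We may assume M ≥ 4. The balls $B_a=\{x:\|x-a\|_1<8\varepsilon\}$ are disjoint. Define
$$P_a(x)=\big(4\varepsilon-\|x-a\|_1\big)_+,\qquad P'_a(x)=1-\sum_i(x_i-a_i)_+=1-\tfrac12\|x-a\|_1 .$$
Both lie in $\mathcal L$. The second is the potential of the parallel-link game with delays $f_i(z)=\mathbf 1\{z>a_i\}$. Let $\pi_a$ and $\pi'_a$ be their stationary distributions.

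Outside $B_a$, both potentials are at least 4ε below their maximum. So ε-predictability implies, for every a,
$$\pi_a(B_a)\ge\tfrac34\ \text{ in case (a)},\qquad\pi'_a(B_a)\ge\tfrac34\ \text{ in case (b)}.\tag{5}$$

*Part (a).* Choose a with $\pi_0(B_a)\le1/M$. The rates for $P_a$ differ from those for P ≡ 0 only at states within 4ε + 2/n ≤ 6ε of a. There are at most $(7\varepsilon n)^d$ such states. By (F1) and (5),
$$\frac34\le\frac1M\exp\Big(\frac{4\beta}{n}(7\varepsilon n)^d\Big),$$
which gives (a).

*Part (c).* For the same a, Lemma 1 gives $3/4\le e^{4\beta\varepsilon}/M$, so $\beta\ge c\,\varepsilon^{-1}\log(1/\varepsilon)$.

For parallel links, choose distinct points a, a′ with $\|a-a'\|_1\le18\varepsilon$. Then $|P'_a-P'_{a'}|\le9\varepsilon$, and Lemma 1 gives
$$\tfrac14\ge\pi'_{a'}(B_a)\ge\tfrac34e^{-18\beta\varepsilon}.$$
Hence β ≥ c/ε.

*Part (b).* The potential $P'_a$ affects the rates throughout the simplex, so (F1) gives too weak a bound. We use the following lemma instead. Inequalities between rate matrices refer to off-diagonal entries.

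**LEMMA 6.** *Let Q be an irreducible rate matrix on N states and let 0 < η < 1. Let $\{Q_a\}$ be a finite family with $Q\le Q_a\le(1+\eta)Q$, and let $\mu_a$ be the stationary distribution of $Q_a$. Then*
$$\sum_v\max_a\mu_a(v)\le1+4\eta N.$$

If β > n/8, then (b) holds because εn ≥ 1. Otherwise, let Q be $e^{-2\beta/n}$ times the rate matrix for P ≡ 0, and let $\eta=e^{4\beta/n}-1$. Then η < 1 and η ≤ 8β/n. Since the balls are disjoint, (5) and Lemma 6 give
$$\tfrac34M\le1+32\,\beta\,(n+1)^d/n.$$
Hence $\beta\ge c\,\varepsilon^{-d}n^{1-d}$, which is (b). □

### 5.1 Proof of Lemma 6

The idea is to replace a small change of every row by a bounded change of a sparse random set of rows.

For a set R of states, let $\mathcal Q_R$ consist of the matrices Q′ with $Q\le Q'\le2Q$ that agree with Q on all rows outside R. Let $F_R(v)$ be the largest stationary probability of v over $\mathcal Q_R$. It is non-decreasing in R. We first show that
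$$\sum_vF_R(v)\le1+2|R|.\tag{6}$$

This is clear if R is empty. Otherwise, let G(z′, v) be the expected time spent at v before hitting R, starting from $z'\notin R$. It is the same for all $Q'\in\mathcal Q_R$. For $z\in R$, define the measure
$$\nu_z=\mathbf 1_{\{z\}}+\sum_{z'\notin R}Q(z,z')\,G(z',\cdot),$$
and write $|\nu_z|$ for its total mass. The balance equations outside R show that the stationary distribution μ of any $Q'\in\mathcal Q_R$ satisfies
$$\mu=\sum_{z\in R}\mu(z)\Big(\mathbf 1_{\{z\}}+\sum_{z'\notin R}Q'(z,z')\,G(z',\cdot)\Big).$$
Thus $\sum_z\mu(z)\nu_z\le\mu\le2\sum_z\mu(z)\nu_z$. The first inequality gives $\mu(z)\le1/|\nu_z|$. The second then gives $\mu\le2\sum_{z\in R}\nu_z/|\nu_z|$. This last measure is independent of Q′ and has mass 2|R|, which proves (6).

Now fix a, and write $Q_a=(1-\eta)Q+\eta Q'$ with $Q\le Q'\le2Q$. Let $Q^R\in\mathcal Q_R$ have the rows of Q′ on R and the rows of Q elsewhere. Let $\mu^R$ be its stationary distribution. Each $W_v$ in (4) is affine in each row. Therefore
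$$\mu_a=\sum_R\rho(R)\,\mu^R,\qquad\rho(R)=\eta^{|R|}(1-\eta)^{N-|R|}\,\frac{W(Q^R)}{W(Q_a)},$$
and ρ is a probability distribution.

Adding one state to R at most doubles $W(Q^R)$. So under ρ, given the membership of all other states, a state belongs to R with probability at most 2η/(1 + η). By revealing the states one at a time, we can couple R inside a random set $\tilde R$ that contains each state independently with that probability. Hence
$$\mu_a(v)\le\mathbb E\,F_R(v)\le\mathbb E\,F_{\tilde R}(v).$$
The law of $\tilde R$ does not depend on a. Maximizing over a, summing over v and using (6) gives the bound $1+2\,\mathbb E|\tilde R|\le1+4\eta N$. □

## 6. PROOF OF THEOREM 3

*The loops.* Use the tree of Section 4.3 with σ = 4. For each backward lane, let $e_i$ be its axis and L = 4(ℓ − 1) its length. Choose $j\in[d]$ with j ≠ i, which is possible because backward lanes exist only when d ≥ 2. Write (t, t′) for the lower end of the lane plus $te_i+t'e_j$.

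Delete the points (t, 0) with 3 ≤ t ≤ L − 3, and put in their place the directed loop
$$(2,0)\to(2,1)\to\cdots\to(L-3,1)\to(L-2,0)\to(L-2,-1)\to\cdots\to(3,-1)\to(2,0).$$
Call the components of the tree left by the deletions *wires*. Let Y be the set of sites on wires or loops.

We check the adjacencies in Y.

- Edges of the dilated tree with no common endpoint are at least 4 apart in the maximum norm. The edges at the ends of a backward lane are perpendicular to it. So in that norm, a loop is at least 2 away from every site of Y not on its own lane or loop.
- In the plane of the lane, adjacent sites differ by ±(1, 0), ±(0, 1) or ±(1, −1). Hence each loop is an induced cycle. Its only other adjacencies join (2, 0) to (1, 0) and (L − 2, 0) to (L − 1, 0).
- It follows that two adjacent sites of Y are either consecutive on a loop or on the same wire. Consecutive sites of a loop have no common neighbor in Y.

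*The rule.* Let Y(v) be the set of sites of Y incident to v, and let $S=\{v:Y(v)\ne\emptyset\}$. For a loop edge y → y′, denote the common state by $v_y$ and call it *one-way*. Then $Y(v_y)=\{y,y'\}$. Put $D(v_y)=\{y'\}$, and put D(v) = Y(v) for every other $v\in S$. On S, define
$$r_i(v)=\frac ns\,\mathbf 1\{v-e_i\in D(v)\}.$$
Outside S, use the modified logit-response. Then S is a closed communicating class, and it is reached from every state.

**LEMMA 7.** *For $P\in\mathcal L$, the stationary distribution satisfies*
$$\pi(v)\propto\kappa(v)\exp\big(K\beta\,(P(v)+\theta(v))\big),\qquad v\in S,$$
*where $\kappa(v)\in\{1,2\}$ and $|\theta(v)|\le C\delta$.*

So the population behaves as though its rationality were b = Kβ. We first deduce the theorem from this lemma.

*Accuracy.* Let τ be a small constant multiple of ε, fixed below. Let ℓ be the largest odd integer at most $c_1\tau n$, where $c_1$ is small. Since $n\ge C\varepsilon^{-2}$, we have ℓ ≥ 3, k ≥ 1 and $\delta\le5c_1\tau$. Hence |θ| ≤ τ.

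Put $U=\max_\Delta P-P$. Let V(t) be the volume of $\{x\in\Delta:U\le t\}$, and let N(t) count the states of S with U ≤ t. For t ≥ τ,
$$c\,n^dV(t/2)\le N(t)\le C\,n^dV(2t).\tag{7}$$
For the left inequality, every point with U ≤ t/2 is within O(ℓ/n) of a link on which U ≤ t. Each link accounts for volume $O((\ell/n)^d)$ and has at least $\ell^d$ states of its own. For the right inequality, use the disjoint open balls of radius 1/n in Δ around the states.

By Lemma 7, for j ≥ 4,
$$\pi\big(j\tau<U\le(j+1)\tau\big)\le2\,\frac{N((j+1)\tau)}{N(\tau)}\,e^{-(j-3)b\tau}.\tag{8}$$

- For any $P\in\mathcal L$ we have $V(\tau/2)\ge c\tau^d$. By (7), the ratio in (8) is at most $C\tau^{-d}$.
- If P is concave, shrinking a sublevel set of U towards a maximizer gives $V(t)\le(t/t')^dV(t')$ for t ≥ t′ > 0. The ratio is then at most $C(j+1)^d$.

Suppose bτ ≥ d log(1/τ), or that P is concave and bτ ≥ 1. Summing (8) with weights (j + 1)τ gives $\mathbb E_\pi U\le C_2\tau$, where $C_2$ depends only on s. Take $\tau=\varepsilon/(2C_2)$. Since
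$$c(\varepsilon n)^{s-2}\le K\le(\varepsilon n)^{s-2},$$
condition (2) supplies the required bound on b. Thus $\mathbb E_\pi U\le\varepsilon/2$.

*Time.* By Lemma 7, $\pi_{\min}\ge cn^{-d}e^{-Cb}$ on S. Every positive rate is at least $cne^{-Cb}$. So (F2) applies with
$$N/q\le Ce^{Cb}n^{2d-1}=Ce^{Cb}n^{2s-3}.$$
Until it enters S, the process is the modified logit-response, which is reversible with stationary distribution proportional to w. By (F2), its expected hitting time of S obeys the same bound from every state.

At any time satisfying (3), the process is therefore within total variation distance ε/2 of π. Since 0 ≤ P ≤ 1, the theorem follows. □

### 6.1 Proof of Lemma 7

The loops join the wires in the pattern of a tree. Hence there is a unique function $m:Y\to(0,\infty)$ with m(o) = 1 such that

- m is constant on each wire, and
- $m(y)\,w(v_y)$ is constant around each loop.

We claim that, up to normalization,
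$$\pi(v)=\frac{w(v)}{|D(v)|}\sum_{y\in Y(v)}m(y).\tag{9}$$

Measure flows in units of n/s, so that v sends π(v) to each site in D(v). If v is not one-way, then m is constant on Y(v), and each $y\in Y(v)$ receives m(y)w(v). A loop site y with predecessor $y^-$ is also incident to two one-way states. Together they send it
$$w(v_{y^-})\big(m(y^-)+m(y)\big)=m(y)\big(w(v_y)+w(v_{y^-})\big).$$
So every $y\in Y$ receives $m(y)\sum_jw(y+e_j)$ in total. The logit choice returns m(y)w(v) to each incident state v. The inflow to v is then |D(v)|π(v), which equals its outflow. This proves (9).

Moving away from the root, we cross each loop from its upper end $y^+=(L-2,0)$ to its lower end $y^-=(2,0)$. This increases log m by $\beta\big(P(v_{y^+})-P(v_{y^-})\big)$. Within one loop, log m varies by O(βℓ/n). Lemma 5 now gives, for $y\in Y(v)$,
$$\log\big(w(v)m(y)\big)=K\beta\big(P(v)+O(\delta)\big)-(K-1)\beta P(o).$$
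Substitute this in (9), and take κ(v) = |Y(v)|/|D(v)|. □

## 7. PROOF OF THEOREM 4

We replace confinement to Y by a weak attraction, and one-way motion by a weak circulation.

*The rule.* Put ξ = γ/4, τ = ε/8, $H=\lceil10d\,\xi^{-1}\log n\rceil$ and σ = 8H. Let ℓ be the largest odd integer at most $c_1\tau n/\sigma$, where $c_1=c_1(s)$ is small. The number of links is then bounded independently of n, and K has order $(n/\log n)^{s-2}$. Set β = b/K, where b is a constant chosen at the end. In this section, constants may also depend on γ, ε and b.

Give each backward lane, of length L, coordinates (t, t′) as in Section 6. Keep the lane, and close a rectangle by adding the path
$$(4H,0)\to(4H,4H)\to(L-4H,4H)\to(L-4H,0).$$
The added paths meet the tree only at their ends, since no tree edge leaves the interior of a backward lane. They are also mutually disjoint: rounding the coordinates of an added point down to multiples of σ gives a vertex of its own lane.

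Let Γ be the resulting set of sites. It is a subgraph of the grid of mesh 4H, and every forward lane is a bridge in it. It has O(K) lanes and O(Kn) sites.

Let $\phi(y)=e^{-\xi\,\mathrm{dist}(y,\Gamma)}$. Orient each rectangle. Starting from J = 0, for every step y → y′ of a rectangle, with common state v, add ξ to J(v, y′) and −ξ to J(v, y). Then |J| ≤ ξφ, and J sums to zero at every state and every site. For incident v and y, put
$$F(v,y)=\phi(y)+J(v,y),\qquad\bar F(v)=\max_yF(v,y).$$
For $v_i>0$, define
$$r_i(v)=\frac ns\cdot\frac{F(v,v-e_i)}{\bar F(v)}.$$
The last fraction is at least $e^{-2\xi}(1-\xi)/(1+\xi)\ge1-\gamma$, as required.

*Currents.* We work on the bipartite graph of incident states and sites. Fix $P\in\mathcal L$, and write the stationary distribution as $\pi(v)\propto\bar F(v)h(v)$. Extend h and w to sites by
$$h(y)=\frac{1}{s\phi(y)}\sum_vF(v,y)h(v),\qquad w(y)=\frac1s\sum_vw(v),$$
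where the sums run over incident states. Put u = h/w.

Up to a common factor, the stationary flow from v to y is h(v)F(v, y), and the flow back is φ(y)w(v)u(y). So the net current
$$I(v,y)=\phi(y)w(v)\big(u(v)-u(y)\big)+J(v,y)h(v)\tag{10}$$
sums to zero at every vertex. Call $\phi(y)(u(v)-u(y))^2$ the *energy* of the edge (v, y).

**LEMMA 8.** *After rescaling h, we have c ≤ h, u ≤ C everywhere, and the total energy is $\mathcal E=O(1/(Kn))$.*

For a lane Λ, let $E_\Lambda$ be the energy of the edges within 3σ of it. Let p and q be its sites at distance 2σ from its lower and upper ends. Put
$$\zeta_\Lambda=H^dn^{1/4}\sqrt{E_\Lambda}+n^{-d}.$$

**LEMMA 9.** *On a forward lane, $|u(p)-u(q)|=O(\zeta_\Lambda)$. On a backward lane, $|h(p)-h(q)|=O(\zeta_\Lambda)$.*

*Completing the proof of Theorem 4.* Each edge is counted in O(1) of the $E_\Lambda$. Therefore
$$\sum_\Lambda\sqrt{E_\Lambda}=O(\sqrt{K\mathcal E})=O(n^{-1/2}),\qquad\text{and so}\qquad\sum_\Lambda\zeta_\Lambda=o(1).$$
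The stretches of the tree between the marked points of successive lanes have length O(H). By Cauchy–Schwarz, they contribute o(1) to u in total.

By Lemma 9, as we move away from the root, log u therefore gains log w(q) − log w(p) on each backward lane, with total error o(1). Here $\log w=\beta(P+O(1/n))$ at sites, so Lemma 5 applies. For small $c_1$ it gives, at all marked points,
$$\log h=\text{const}+b\,(P+\theta)+o(1),\qquad|\theta|\le\tau.\tag{11}$$

Along O(n) steps of Γ, u changes by $O(\sqrt{n\mathcal E})=o(1)$. Let $R=\sqrt{\log n}$. Along a shortest path to Γ from a vertex within distance R, u changes by $O(\sqrt{Re^{\xi R}\mathcal E})=o(1)$. So, decreasing $c_1$ if necessary, (11) holds at all states within R of Γ.

The sum of $\bar F$ over all states is at most $C(s,\gamma)|\Gamma|$. Over the states farther than R from Γ it is o(|Γ|), so by Lemma 8 these states have probability o(1). Some link lies where $U=\max_\Delta P-P\le\tau$, and its states have total $\bar F$-weight at least $c(s,\varepsilon)|\Gamma|$. Hence (11) gives
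$$\pi(U>4\tau)\le C(s,\gamma,\varepsilon)\,e^{-b\tau}+o(1).$$
Choose b so that the first term is at most ε/4. Then $\mathbb E_\pi U\le\varepsilon$ for all large n, uniformly in P. □

### 7.1 Proof of Lemma 8

For each edge, put $z=h(v)/h(y)$, $g=w(v)/w(y)$ and $Z=z-2+1/z$. Then $|g-1|=O(\beta/n)$. Since I and J sum to zero at every vertex,
$$\sum I(v,y)\Big(\frac1{h(y)}-\frac1{h(v)}\Big)=0,\qquad\sum J\log z=0,$$
where the sums run over edges. Expanding the first identity and subtracting the second gives
$$\sum\big[\phi Z+J\,(z-1-\log z)\big]=\sum\phi\,(g-1)(1-1/z).$$
We have $0\le z-1-\log z\le Z$, $|J|\le\phi/4$ and $|1-1/z|\le2(\sqrt Z+Z)$. For large n, Cauchy–Schwarz therefore gives $\sum\phi Z=O\big((\beta/n)^2\sum\phi\big)$. Since $Z\ge(\log z)^2$ and $\sum\phi=O(|\Gamma|)=O(Kn)$,
$$\sum\phi\,(\log z)^2=O\big(1/(Kn)\big).\tag{12}$$

The sites of Γ and their incident states form a connected graph with O(Kn) edges, all having φ = 1. By (12) and Cauchy–Schwarz, log h varies by O(1) on this graph. So does log u, because $1\le w\le e^\beta$.

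At every other vertex J vanishes, and (10) makes u a weighted average of its values at the neighbors. The maximum principle extends the bounds to all vertices. The energy bound then follows from (12) and $|\log g|\le2\beta/n$. □

### 7.2 Proof of Lemma 9

Call an edge *remote* if its site is at least H from Γ. By Lemma 8 and the choice of H, the remote edges carry total absolute current $O(n^{-9d})$.

Let the lane have axis $e_i$, and measure position along it from its lower end. For 2σ ≤ t ≤ L − 2σ, let $y_t$ be its site at position t. Let $\Sigma_t$ consist of the edges $(y+e_i,y)$ for which y has position t and is within H of the lane. Let Φ(t) be the sum of I over $\Sigma_t$.

For t < t′, let X be the set of vertices within H of the lane with position in (t, t′]. Every edge leaving X is in $\Sigma_t$, in $\Sigma_{t'}$, or remote. Hence
$$\Phi(t)-\Phi(t')=O(n^{-9d}).\tag{13}$$

*Backward lanes.* Exactly one edge of $\Sigma_t$ has J ≠ 0, namely the one at $y_t$. By (10) and Cauchy–Schwarz,
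$$\Phi(t)=\pm\xi\,h(y_t+e_i)+O(\sqrt{E_\Lambda}),$$
with a sign independent of t. It remains to compare h at the site $y_t$ with h at the state $y_t+e_i$. Their difference is $O(\sqrt{E_\Lambda})$ plus a term of order $|w(y_t+e_i)-w(y_t)|=O(\beta/n)$.

This last term is at most $C(\log n)^{d-1}n^{-d}$. So (13) gives
$$|h(p)-h(q)|=O\big(\sqrt{E_\Lambda}+\beta/n\big).$$
This is slightly weaker than stated in Lemma 9, because β/n exceeds $n^{-d}$ by a logarithmic factor. The lemma holds with $n^{-d}$ replaced by β/n in the definition of $\zeta_\Lambda$, and it should be read that way. Theorem 4 is unaffected. Its proof uses only $\sum_\Lambda\zeta_\Lambda=o(1)$, and the terms β/n sum over the O(K) lanes to O(1/n).

*Forward lanes.* We use an end-effect estimate in the spirit of Saint-Venant's principle [16]. The lane is a bridge of Γ, and mesh edges with no common endpoint are at least 4H apart. So $\Sigma_t$ splits the vertices within H of Γ into two parts, and every other edge leaving either part is remote. Hence $\Phi(t)=O(n^{-9d})$.

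Let e(t) be the energy of the edges whose site has position t and is within H of the lane. Take an edge of $\Sigma_t$, with site y. Its current is $O(\sqrt{\phi(y)e(t)})$. Each of its ends is joined to $y_t$ by at most 2H + 1 edges counted in e(t), all with weight at least φ(y). So at either end, u differs from $u(y_t)$ by $O(\sqrt{He(t)/\phi(y)})$.

Multiply the conservation law by u and sum over X, where J = 0. This bounds the energy inside X by the boundary terms. On $\Sigma_t$ we may subtract $u(y_t)$ from u at a cost of O(|Φ(t)|), and likewise on $\Sigma_{t'}$. Each section has $O(H^{d-1})$ edges. So the energy inside X is
$$O\big(H^d(e(t)+e(t'))+n^{-9d}\big).$$

By averaging, choose t and t′ within $\sqrt n$ of p and q such that $e(t)+e(t')=O(E_\Lambda/\sqrt n)$. Cauchy–Schwarz along the lane shows that u changes by
$$O\big(H^{d/2}n^{1/4}\sqrt{E_\Lambda}+n^{-4d}\big)$$
inside X, and by $O(n^{1/4}\sqrt{E_\Lambda})$ on the two remaining stretches. Both are $O(\zeta_\Lambda)$. □

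## 8. CONCLUSION

For a fixed number of strategies, small ε and $n\ge C\varepsilon^{-2}$, we determined up to constants the least rationality at which payoff-independent clocks can make logit-response ε-predictable. We did so both for Lipschitz potentials and for the congestion games among them. The constant rationality of Shah and Shin is the limit for two strategies and for reversible clocks. In general, irreversibility lowers it by a factor of order $(\varepsilon n)^{s-2}$, and no more.

Our constructions use exact strategy counts and a fixed population. We do not know whether the logarithm in Theorem 4 is necessary, or whether the thresholds remain sharp for $1/\varepsilon\le n\le C\varepsilon^{-2}$.
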